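# The Exact Local Sample Complexity of the Veronese Hitting Subspace Method in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Subspace clustering with missing data* (SCMD) is the task of recovering a union of $k$ subspaces of dimension $d$ in $\mathbb R^n$ from points seen on only $r$ coordinates each. Gadzinski [Gad22] relaxed it to the *Veronese hitting subspace* (VHS) problem. He asked for which $r$ the relaxation is well-posed, in the local sense of transversal determinacy, when data are unlimited.

We find how much data it needs. For a generic union with $3\le d<r$ and $n\ge 1000kr\log_2 n$, the least number of points that make the VHS problem transversally determined is exactly
$$k\cdot\max\left\{\left\lceil\frac{d(n-d)}{r-d}\right\rceil,\ \left\lceil\frac{d(d+1)n}{2r}\right\rceil\right\}.$$
The first term is the parameter count for one subspace, and the second is an obstruction created by the relaxation. In this range, the relaxation costs no extra data for $r=d+1$, nor for $r=d+2$ if $n\ge d(d+2)$, and it costs extra data for every $r\ge d+3$. Under the weaker assumptions $2\le d<r$ and $n\ge14kr$, the formula is correct to within $19k^2d^2$ points.

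## 1 Introduction

Suppose that data points are drawn from $k$ subspaces of dimension $d$ in $\mathbb R^n$, and that each point reveals only $r$ of its coordinates. How many points does it take to pin down the subspaces? This is the sample complexity question for *subspace clustering with missing data* (SCMD).

Counting parameters gives a benchmark. A subspace has $d(n-d)$ degrees of freedom and a point removes at most $r-d$ of them. We therefore expect to need $d(n-d)/(r-d)$ points per subspace, even if the points are labeled. For one subspace, observation patterns that meet this count and leave finitely many completions were given in [PBN16] and [Tsa20]. For $r=d+1$, Pimentel-Alarcón and Nowak [PN16] showed that the same order of points per subspace suffices for SCMD.

Another line of work, going back to [OWNB17], lifts each point $\mathbf x$ to the matrix $\mathbf x\mathbf x^T$ and looks for the single subspace $\mathcal V$ spanned by the lifted union. *Low algebraic dimension matrix completion* (LADMC) [OPAB+21] uses the entries $x_ax_b$ whose two factors are both observed. Its authors proved identifiability with about $\sqrt k\,d$ coordinates per point and sufficiently many points, and they conjectured a sample size quadratic in $n$.

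Gadzinski's *Veronese hitting subspace* (VHS) method [Gad22] also uses the linear relations among entries with one observed factor. He conjectured that $d+2$ coordinates per point then determine $\mathcal V$ to first order whenever $kd\le n$. His analysis allows every point of the union to be observed on every set of $r$ coordinates, and we know of no earlier finite-sample result for the method.

In this note we find the exact number of points that determine $\mathcal V$ to first order, for generic unions with $3\le d<r$ and $n\ge1000kr\log_2n$. Besides the parameter count, there is one obstruction. The entry $x_a^2$ takes part in no linear constraint unless $x_a$ is observed. On each subspace, the relaxation treats this entry as an arbitrary quadratic form, with $\binom{d+1}2$ coefficients. So every coordinate must be observed $\binom{d+1}2$ times on every subspace.

Our main work is to construct a dataset showing that there is no further obstruction. For $r=d+1$, it has just $kd(n-d)$ points, although the lifted problem has on the order of $kd^2n^2$ unknowns and almost no pair of coordinates is ever observed together. Like the well-posedness criterion of [Gad22], our results are local. They do not say that $\mathcal V$ is a global minimizer of rank.

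## 2 The VHS Problem for a Finite Dataset

Throughout, $2\le d<r<n$ and $kd\le n$. We put
$$\delta=\binom{d+1}2,\qquad c=r-d.$$
Let $\Lambda=V_1\cup\dots\cup V_k$ be a generic union of $d$-dimensional subspaces, where "generic" allows us to exclude a proper Zariski-closed set. In particular, the $V_i$ are independent.

For a subspace $U\subseteq\mathbb R^n$, let $S(U)$ be the space of symmetric matrices with columns in $U$. Write
$$\eta(\mathbf x)=\mathbf x\mathbf x^T,\qquad \mathbf x\cdot\mathbf w=\mathbf x\mathbf w^T+\mathbf w\mathbf x^T,\qquad \mathcal V=\langle\eta(\Lambda)\rangle=S(V_1)\oplus\dots\oplus S(V_k).$$
For a set $\Omega$ of coordinates, let $K_\Omega$ be the space of vectors that vanish on $\Omega$.

**Definition 1.** An **observation** is a pair $(\mathbf x,\Omega)$ with $0\ne\mathbf x\in\Lambda$ and $|\Omega|=r$. A **dataset** is a finite list of observations. Its **VHS problem** asks for a subspace of least dimension that meets each of the spaces
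$$W(\mathbf x,\Omega)=S(\langle\mathbf x\rangle+K_\Omega)$$
nontrivially.

Thus a symmetric matrix lies in $W(\mathbf x,\Omega)$ exactly when it annihilates every vector that is supported in $\Omega$ and orthogonal to $\mathbf x$. The next definition is transversal determinacy, as given by Definition 3 and Proposition 1 of [Gad22].

**Definition 2.** A dataset with spaces $W_j$ **determines** $\mathcal V$ if zero is the only linear map $F\colon\mathcal V\to S(\mathbb R^n)/\mathcal V$ such that
$$F(\mathcal V\cap W_j)\subseteq(\mathcal V+W_j)/\mathcal V\quad\text{whenever }\dim(\mathcal V\cap W_j)=1.$$
Let $N_r(\Lambda)$ be the least size of a dataset that determines $\mathcal V$, or $\infty$ if there is none.

A determined $\mathcal V$ is isolated among the hitting subspaces of its own dimension. Smaller hitting subspaces may exist elsewhere. For example, the span of $\eta(\mathbf e_1),\dots,\eta(\mathbf e_{r+1})$ meets every $W(\mathbf x,\Omega)$.

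It is convenient to examine one subspace $V=V_i$ at a time.

**Definition 3.** A **deformation** of $V$ is a homogeneous quadratic map $f\colon V\to S(\mathbb R^n)$. It is **trivial** if its values lie in $\mathcal V$. It is **standard** if it differs from a trivial deformation by $\mathbf x\cdot g(\mathbf x)$ for some linear $g\colon V\to\mathbb R^n$. It is **compatible** with an observation $(\mathbf x,\Omega)$ on $V$ if $f(\mathbf x)\in\mathcal V+W(\mathbf x,\Omega)$.

**Proposition 1.** *If a dataset determines $\mathcal V$, then for each $i$, every deformation compatible with the observations on $V_i$ is trivial. The converse holds when $\dim(\mathcal V\cap W_j)=1$ for all $j$.*

*Proof.* Linear maps on $S(V_i)$ correspond to quadratic maps on $V_i$, and $\mathcal V$ is the direct sum of the $S(V_i)$. If $\mathcal V\cap W(\mathbf x,\Omega)$ is a line, it is spanned by $\eta(\mathbf x)$, so the condition in Definition 2 is compatibility. □

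Let $\Pi$ be a projection of $\mathbb R^n$ onto $V$ that kills the other subspaces. For $A\in\mathcal V$, $\mathbf x\in V$ and $\mathbf w\in\mathbb R^n$,
$$\Pi\,(A+\mathbf x\cdot\mathbf w)\,(I-\Pi)^T=\mathbf x\,(\mathbf w-\Pi\mathbf w)^T.\tag{1}$$
In particular, $\mathbf x\cdot g(\mathbf x)$ is trivial exactly when $g(V)\subseteq V$. Standard deformations are the ones that come from moving $V$ itself.

## 3 Lower Bounds for Hitting Subspace Relaxations

Define
$$M=\max\left\{\left\lceil\frac{d(n-d)}{r-d}\right\rceil,\ \left\lceil\frac{\delta n}{r}\right\rceil\right\}.$$

**Proposition 2.** *A dataset that determines $\mathcal V$ has at least $M$ points on each $V_i$. Moreover, every coordinate is observed in at least $\delta$ of the points on each $V_i$.*

*Proof.* Let the observations on $V=V_i$ be $(\mathbf x_j,\Omega_j)$ for $j=1,\dots,m$.

Suppose $mc<d(n-d)$. Each $V+K_{\Omega_j}$ has codimension $c$, so there is a linear $g$ with $g(V)\not\subseteq V$ and $g(\mathbf x_j)\in V+K_{\Omega_j}$ for all $j$. Then $\mathbf x\cdot g(\mathbf x)$ is compatible and nontrivial.

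Suppose next that coordinate $a$ is observed in fewer than $\delta$ of the points. Choose a nonzero quadratic form $q$ on $V$ vanishing at these points, and let
$$f(\mathbf x)=q(\mathbf x)\,\eta(\mathbf e_a).$$
If $a\in\Omega_j$, then $f(\mathbf x_j)=0$. Otherwise $f(\mathbf x_j)\in S(K_{\Omega_j})$. So $f$ is compatible. It is nontrivial, because a rank-one element of $\mathcal V$ lies in a single $S(V_l)$ and $\mathbf e_a\notin\Lambda$.

Both cases contradict Proposition 1. Hence $mc\ge d(n-d)$ and $mr\ge\delta n$. □

The second obstruction persists beyond first order. Replacing $\eta(\mathbf x)$ by $\eta(\mathbf x)+tf(\mathbf x)$ on $V$ gives a one-parameter family of hitting subspaces through $\mathcal V$.

LADMC replaces $W(\mathbf x,\Omega)$ by the larger space of matrices whose $\Omega\times\Omega$ block is a multiple of that of $\eta(\mathbf x)$. The same argument then applies to off-diagonal entries.

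**Proposition 3.** *If $kd<n$, LADMC needs at least $k\delta\binom n2/\binom r2$ points to determine $\mathcal V$ transversally.*

*Proof.* Use $f(\mathbf x)=q(\mathbf x)\,\mathbf e_a\cdot\mathbf e_b$, which is nontrivial since $\mathbf e_a\notin\sum_i V_i$. It shows that each pair of coordinates must be observed together in $\delta$ points of each subspace. □

## 4 Questions and Results

**Question 1.** *Is the lower bound $N_r(\Lambda)\ge kM$ attained?*

**Question 2.** *For which $r$ does the VHS problem need more points than the parameter count?*

We answer both in high dimension with one construction. Index the coordinates by $\mathbb Z/n$.

**Definition 4.** A **window** is a set of $r$ cyclically consecutive coordinates. The **evenly spaced dataset** $D_m$ on a subspace consists of generic points $\mathbf x_0,\dots,\mathbf x_{m-1}$, with $\mathbf x_j$ observed on the window that starts at $\lfloor jn/m\rfloor$.

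**Theorem 1.** *Let $3\le d<r$ and $n\ge1000kr\log_2n$, and let $\Lambda$ be generic. Then taking $D_M$ on each subspace determines $\mathcal V$. Consequently,*
$$N_r(\Lambda)=kM.$$

The proof is in the Appendix, and we describe it here. Consider first the entries of a compatible deformation that are far from the diagonal. If the windows over one short arc of coordinates were each sampled $d^2$ more times, the rows in that arc would be forced into standard form. The remaining windows would then carry this conclusion around the circle.

We have no extra samples to spend, so we use this implication in reverse. It shows that *deleting* a set of windows that covers the arc multiplies the number of independent unwanted deformations by at least $1+d^{-2}$. The argument survives many deletions, so one unwanted deformation would grow into more than there is room for. Hence there are none. The inequality $Mr\ge\delta n$ then controls the entries near the diagonal, and $Mc\ge d(n-d)$ controls the standard deformations.

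The deletion step is the usual analysis of greedy submodular covering [Wol82], run backwards. A closure argument in a similar spirit is used for graph rigidity in [LNPR23].

**Corollary 1.** *Under the hypotheses of Theorem 1, $N_r(\Lambda)$ equals the parameter count $k\lceil d(n-d)/(r-d)\rceil$ when $r=d+1$, and when $r=d+2$ and $n\ge d(d+2)$. It is strictly larger whenever $r\ge d+3$.*

*Proof.* We have
$$\frac{\delta n}r-\frac{d(n-d)}c=\frac{dn\,((d-1)c-2d)}{2rc}+\frac{d^2}c.$$
This is at most zero for $c=1$, and also for $c=2$ when $n\ge d(d+2)$. For $c\ge3$, the bound $n\ge2r$ makes it at least $d(d-1)-d^2/c\ge3$. □

The following table gives the ratio of $N_r(\Lambda)$ to the parameter count as $n\to\infty$. When $r\ge2d$, this ratio is at least $(d+1)/4$.

| | $r=d+1$ | $d+2$ | $d+3$ | $d+4$ | $d+10$ |
|---|---|---|---|---|---|
| $d=3$ | 1 | 1 | 1 | 1.14 | 1.54 |
| $d=5$ | 1 | 1 | 1.13 | 1.33 | 2 |
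| $d=10$ | 1 | 1 | 1.27 | 1.57 | 2.75 |
| $d=20$ | 1 | 1 | 1.37 | 1.75 | 3.5 |

If we do spend the extra samples, the hypothesis on $n$ comes within a constant factor of $kr$.

**Proposition 4.** *Let $2\le d<r$ and $n\ge14kr$, and let $\Lambda$ be generic. Then*
$$kM\le N_r(\Lambda)\le kM+19k^2d^2.$$

This is also proved in the Appendix. The exact formula, however, does not extend to all $n\ge kd$. Take $d=3$, $r=4$ and $n=3k$ with $k\ge2$. The deformations of one subspace, modulo trivial ones, have dimension $27k(k-1)$. Each observation that counts in Definition 2 imposes $\operatorname{codim}(\mathcal V+W)=3k-2$ conditions. So more than $9(k-1)=M$ points per subspace are needed.

Finally, our construction gives a guarantee for random observation patterns.

**Corollary 2.** *Assume the hypotheses of Theorem 1. On each subspace, draw at least $M\ln(kn^4/\varepsilon)$ independent points from a distribution with a density. Observe them on independent, uniformly random sets of $r$ coordinates. Then $\mathcal V$ is determined with probability at least $1-\varepsilon$.*

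*Proof.* By genericity, Theorem 1 holds after every permutation of the coordinates. Fix a subspace, and let $Z$ be the space of deformations compatible with the points drawn so far, modulo trivial ones. Let $\rho(\Omega)$ be the codimension cut out in $Z$ by a generic point observed on $\Omega$.

The values of $\rho$ on the $M$ windows of any permuted copy of $D_M$ sum to at least $\dim Z$. Averaging over permutations gives $\mathbb E\rho(\Omega)\ge\dim Z/M$. Initially $\dim Z<n^4$, so after $t$ points $\mathbb E\dim Z\le n^4e^{-t/M}$. Almost surely every $\mathcal V\cap W_j$ is a line, by Lemma 1 below. Proposition 1 and a union bound finish the proof. □

For fixed $k,d,r$ and $\varepsilon$, this is $O(n\log n)$ points. That order is necessary for random patterns, since every coordinate must be observed.

## 5 Conclusions and Future Work

For generic unions with $3\le d<r$ and $n\ge1000kr\log_2n$, two counts decide how many points make the VHS problem locally well-posed. One counts the parameters of the subspaces, and the other counts the coefficients of the diagonal entries in the lift. For fixed $k,d,r$, the answer is linear in $n$, while LADMC needs quadratically many points. For fixed $k$ and $d\ge3$ and large $n$, the value $r=d+2$ singled out in [Gad22] is the largest at which the relaxation wastes no data.

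We leave two problems open. The first is to find the exact count for $d=2$, and for $n$ close to $kd$, where we have seen that a third obstruction appears. The second is conditioning. Our proof shows that a linear system has full rank, but says nothing about its smallest singular value, which would govern sensitivity to noise.

## Appendix: Proofs

In this appendix $d\ge2$ and $n\ge14kr$. By symmetry we work with $V=V_1$. Let $T=\sum_iV_i$, and let $P$ be an $n\times kd$ matrix whose columns are bases of $V_1,\dots,V_k$ in order. Choose another basis $\mathbf v_1,\dots,\mathbf v_d$ of $V$, and define the set of $d^2$ *test points*
$$X=\{\mathbf v_\alpha\}\cup\{\mathbf v_\alpha\pm\mathbf v_\beta:\alpha<\beta\}.$$

We take the entries of $P$, together with the coefficients of the $\mathbf v_\alpha$ and of the points of $D_m$ in the columns of $P$, to be algebraically independent over $\mathbb Q$. Our conclusions are statements about ranks of matrices whose entries are rational functions of these parameters over $\mathbb Q$. They therefore hold on a nonempty Zariski-open set. Below, a *generic point* is a test point or a point of $D_m$.

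Write $|a-b|$ for distance in $\mathbb Z/n$. *Link* $a$ is the pair $\{a,a+1\}$, and two links $a,b$ are *far* if $|a-b|>r$. Define
$$\ell_a=\ell_a(\mathbf x)=x_{a+1}\mathbf e_a-x_a\mathbf e_{a+1},\qquad (\Phi_{ab}f)(\mathbf x)=\ell_a^Tf(\mathbf x)\,\ell_b.$$
Each $\ell_a$ is orthogonal to $\mathbf x$. The function $\Phi_{ab}f=\Phi_{ba}f$ is a quartic form on $V$, and it is zero when $f(\mathbf x)=\mathbf x\cdot g(\mathbf x)$.

If $f$ is compatible with $(\mathbf x,\Omega)$, then there is an $A\in\mathcal V$ such that
$$\ell_a^T(f(\mathbf x)-A)\,\ell_b=0\quad\text{for all links }a\subseteq\Omega\text{ and all links }b.\tag{2}$$
We call $f$ *weakly compatible* with $(\mathbf x,\Omega)$ if some $A\in\mathcal V$ satisfies those equations of (2) in which $a$ and $b$ are far. For a dataset $J$ on $V$, let $Z(J)$ be the space of deformations weakly compatible with all of $J$. Let $Z_0\subseteq Z(J)$ consist of the deformations that, after a trivial one is subtracted, satisfy $\Phi_{ab}f=0$ for all far $a,b$.

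The spacing of $D_m$ has the following property:
$$\text{any }t\text{ consecutive positions are the starts of }\lfloor tm/n\rfloor\text{ or }\lceil tm/n\rceil\text{ windows.}\tag{3}$$
We always assume $m\ge\delta n/r$. Then each link lies in at least
$$\mu=\lfloor(r-1)m/n\rfloor\ \ge\ \delta-\lceil\delta/r\rceil\ \ge\ \delta-\lceil d/2\rceil\tag{4}$$
windows. Call $J\subseteq D_m$ *thick* if each link lies in at least $\delta/2$ of its windows. By (4), $D_m$ is thick.

**Lemma 1.** *Let $\mathbf x$ be a generic point.*

1. *For any proper subset of the links, the $\ell_a$ form a generic tuple of linear functionals on $T/\langle\mathbf x\rangle$.*
2. *A vector of $T$ orthogonal to $kd$ of the $\ell_a$ is a multiple of $\mathbf x$.*
3. *For every window $\Omega$, the space $\mathcal V\cap W(\mathbf x,\Omega)$ is a line.*

*Proof.* Replace the first column of $P$ by $\mathbf x$, which leaves its entries algebraically independent. Write its rows as $(x_a,p_a)$. The functional defined by $\ell_a$ on $T/\langle\mathbf x\rangle\cong\mathbb R^{kd-1}$ is $x_{a+1}p_a-x_ap_{a+1}$.

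A proper subset of the links is a union of paths. Setting every $x_a=1$, we can prescribe the differences $p_a-p_{a+1}$ along these paths arbitrarily. So the polynomial map from $P$ to the tuple is surjective, and the tuple has algebraically independent coordinates. This proves (1), and (2) follows.

For (3), let $\sum_iA_i\in W(\mathbf x,\Omega)$ with $A_i\in S(V_i)$. Independence of the $V_i$ gives $A_i\ell_a=0$ for the $r-1\ge d$ links of $\Omega$. By (1), these $\ell_a$ span $V_i^*$ for $i\ge2$, and they span $(V/\langle\mathbf x\rangle)^*$. Hence $A_i=0$ for $i\ge2$, and $A_1\in\langle\eta(\mathbf x)\rangle$. □

**Lemma 2.** *If $f(\mathbf x)\in\mathcal V+\mathbf x\cdot\mathbb R^n$ for all $\mathbf x\in X$, then $f$ is standard.*

*Proof.* Subtracting a suitable $\mathbf x\cdot g(\mathbf x)$, we may assume that $f(\mathbf v_\alpha)\in\mathcal V$ for all $\alpha$. Let $\mathbf x_\pm=\mathbf v_\alpha\pm\mathbf v_\beta$, and write $f(\mathbf x_\pm)\equiv\mathbf x_\pm\cdot\mathbf w_\pm$ modulo $\mathcal V$. The parallelogram identity gives
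$$\mathbf x_+\cdot\mathbf w_++\mathbf x_-\cdot\mathbf w_-\in\mathcal V.$$
Since $\mathbf x_+$ and $\mathbf x_-$ are independent, equation (1) shows that $\mathbf w_\pm\in V$. Thus $f(X)\subseteq\mathcal V$. As $\eta(X)$ spans $S(V)$, the remaining deformation is trivial. □

The matrix $A$ in (2) may vary from one observation to the next. The following lemma lets us replace these matrices by a single one.

**Lemma 3.** *Let $\mathbf x$ be a generic point. Take $4k$ disjoint sets of $d$ links, and let $L_1,\dots,L_{4k}$ be the spans of the corresponding $\ell_a$. Suppose that $A_1,\dots,A_{4k}\in\mathcal V$ satisfy*
$$\ell^T(A_j-A_{j'})\,\ell'=0\quad\text{for all }\ell\in L_j,\ \ell'\in L_{j'}.$$
*Then there is an $A\in\mathcal V$ with $(A_j-A)L_j\subseteq\langle\mathbf x\rangle$ for all $j$.*

*Proof.* Work on $T/\langle\mathbf x\rangle$ in the coordinates of Lemma 1. There $\mathcal V$ becomes the space of symmetric block-diagonal matrices with blocks of sizes $d-1,d,\dots,d$. Let $\bar A_j$ be the image of $A_j$. The links spanning $L_j$ give the columns of a $(kd-1)\times d$ matrix $H_j$, and these matrices are jointly generic. Put
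$$H=[H_1,\dots,H_{4k}],\qquad G=[\bar A_1H_1,\dots,\bar A_{4k}H_{4k}].$$
The hypothesis says that $H^TG=G^TH$. Since $H$ has full row rank, it follows that $\ker H\subseteq\ker G$, and then that $G=YH$ for a symmetric $Y$. It suffices to show that $Y$ is block diagonal, since we can then lift it to $A\in\mathcal V$.

Let $H_{ji}$ be the $i$th row block of $H_j$. Multiplying the $i$th row block of $YH_j=\bar A_jH_j$ on the left by $H_{ji}^T$ shows that
$$\sum_{l\ne i}H_{ji}^TY_{il}H_{jl}\quad\text{is symmetric for all }i,j.\tag{5}$$
This is a linear system in the off-diagonal blocks of $Y$. It is enough to find one $H$ for which it has only the zero solution.

Index $j$ by pairs $(\nu,u)$ with $1\le\nu\le4$ and $1\le u\le k$, and set $H_{jl}=u^lR_{\nu l}$. The matrix $(u^l)$ is invertible, so (5) forces each $R_{\nu i}^TY_{il}R_{\nu l}$ with $i\ne l$ to be symmetric.

Fix $i>l$. Take every $R_{\nu i}=I$, and let the four $R_{\nu l}$ be $I$, $\operatorname{diag}(1,\dots,d)$, the all-ones matrix, and $\mathbf e_1\mathbf e_2^T$. These force $Y_{il}$ to be, in turn, symmetric, diagonal, scalar and zero. When $l=1$, delete the first row of each of the four matrices, and apply the same reasoning to $Y_{i1}$ padded with a zero first column. A generic choice of the $R_{\nu l}$ therefore works for all pairs $i>l$ at once. □

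By an *arc* we mean a set $B$ of $12kr$ consecutive coordinates. A set of windows *covers* $B$ if every link of $B$ lies in one of them.

**Lemma 4.** *Let $C$ cover an arc $B$. Suppose that $f$ is weakly compatible with $(\mathbf x,\Omega)$ for all $\mathbf x\in X$ and $\Omega\in C$. Then, after a trivial deformation is subtracted, $\Phi_{ab}f=0$ whenever $a$ is a link of $B$ and $b$ is far from $a$.*

*Proof.* Take $B=\{0,\dots,12kr-1\}$. Let $\mathcal N$ be the space of symmetric matrices whose $(a,b)$ entry is zero whenever $a\in B$ and $|a-b|\ge r$. In the first two steps, fix $\mathbf x\in X$, put $Y=f(\mathbf x)$, and let $A_\Omega$ be the matrix given by weak compatibility with $(\mathbf x,\Omega)$.

*Step 1: there is an $A\in\mathcal V$ with $\ell_a^T(Y-A)\ell_b=0$ for all links $a$ of $B$ and all $b$ far from $a$.*

For $0\le j<4k$, choose $\Omega_j\in C$ containing link $3rj$. Links from different $\Omega_j$ are far. For $a\subseteq\Omega_j$ and $b\subseteq\Omega_{j'}$ with $j\ne j'$, this gives
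$$\ell_a^TA_{\Omega_j}\ell_b=\ell_a^TY\ell_b=\ell_a^TA_{\Omega_{j'}}\ell_b.$$
Apply Lemma 3 to the first $d$ links of each $\Omega_j$ to obtain $A$.

Now let $a$ be any link of $B$, lying in $\Omega\in C$. At most two of the $\Omega_j$ contain a link that is not far from $a$. If $b$ is among the first $d$ links of any other $\Omega_j$, then
$$\ell_a^TA_\Omega\ell_b=\ell_a^TY\ell_b=\ell_a^TA_{\Omega_j}\ell_b=\ell_a^TA\ell_b.$$
There are at least $(4k-2)d\ge kd$ such links $b$. Lemma 1 gives $(A_\Omega-A)\ell_a\in\langle\mathbf x\rangle$, and the claim follows.

*Step 2: $Y\in\mathcal V+\mathbf x\cdot\mathbb R^n+\mathcal N$.*

Put $y_{ab}=(Y-A)_{ab}/(x_ax_b)$. By Step 1, for each link $a$ of $B$, the difference $y_{a+1,b}-y_{ab}$ takes a single value $\gamma_a$ over all coordinates $b$ at distance at least $r$ from both $a$ and $a+1$.

Subtracting an element of $\mathbf x\cdot\mathbb R^n$ changes $y_{ab}$ by $u_a+u_b$, where the numbers $u_a$ are arbitrary. Choose the successive differences of $u$ on $B$ so that every $\gamma_a$ becomes zero. Then $y_{ab}$ is constant over the pairs in $B$ with $b-a\ge r$, as we see by moving $a$ and $b$ to the two ends of $B$. Adding a constant to $u$ makes this value zero.

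For $b\notin B$, the coordinates $a\in B$ with $|a-b|\ge r$ form an interval, on which $y_{ab}$ is constant. Choose $u_b$ to make this constant zero. What remains lies in $\mathcal N$.

*Step 3: $\mathcal N$ meets $\mathcal T=\{PG^T+GP^T:G\in\mathbb R^{n\times kd}\}$ only in zero.*

Suppose $PG^T+GP^T\in\mathcal N$. Choose three blocks of $kd$ consecutive coordinates in $B$, at mutual distances at least $2r$. Let $P_i$ and $G_i$ be the corresponding rows of $P$ and $G$. Each $P_i$ is invertible, so we can write $G_i=P_iR_i$.

The vanishing of the entries between blocks $i\ne j$ gives $R_i=-R_j^T$. Hence all three $R_i$ equal one skew-symmetric matrix $R$. Replacing $G$ by $G-PR$ leaves $PG^T+GP^T$ unchanged and makes $G$ vanish on the blocks. Every coordinate $b$ is at distance at least $r$ from some block $i$. The entries of column $b$ on that block, together with the invertibility of $P_i$, show that row $b$ of $G$ is zero.

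*Step 4: conclusion.*

The space $\mathcal T$ contains $\mathcal V+\mathbf x\cdot\mathbb R^n$ for every $\mathbf x\in V$. Since $\eta(X)$ spans $S(V)$, Steps 2 and 3 show that $f$ takes values in $\mathcal T\oplus\mathcal N$. Its $\mathcal T$-component satisfies the hypothesis of Lemma 2, so it is standard. Its $\mathcal N$-component is killed by $\Phi_{ab}$ whenever $a$ is a link of $B$ and $b$ is far from $a$. □

**Lemma 5.**

1. *If $J\subseteq D_m$ is thick and $f\in Z(J)$ satisfies the hypothesis of Lemma 4, then $f\in Z_0$.*
2. *If $f\in Z_0$ is compatible with $D_m$, then $f$ is standard.*

*Proof.* We begin with a propagation rule.

$(*)$ *If $a\ne b+1$, if $\Phi_{a-1,b}f=\Phi_{a,b+1}f=0$, and if $\Phi_{ab}f$ vanishes at $\delta$ points of $D_m$, then $\Phi_{ab}f=0$.*

On the hyperplane $x_a=0$ of $V$, we have $\ell_{a-1}=-x_{a-1}\mathbf e_a$ and $\ell_a=x_{a+1}\mathbf e_a$. No two coordinate functions are proportional on $V$, so $\Phi_{a-1,b}f=0$ implies that $x_a$ divides $\Phi_{ab}f$. In the same way, $\Phi_{a,b+1}f=0$ implies that $x_{b+1}$ divides it. Thus $\Phi_{ab}f=x_ax_{b+1}q$ for a quadratic form $q$ on $V$. This form vanishes at $\delta$ jointly generic points, so it is zero. This proves $(*)$.

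For (1), subtract the trivial deformation given by Lemma 4. Let $(\mathbf x,\Omega)\in J$, with matrix $A$ in (2), and let $a$ be a link of $\Omega$. At least $kd$ links $b$ of $B$ are far from $a$, and each satisfies $\ell_b^TA\ell_a=(\Phi_{ab}f)(\mathbf x)=0$. By Lemma 1, $A\ell_a\in\langle\mathbf x\rangle$, so $A$ drops out of (2).

It follows that, for far links $a,b$, the form $\Phi_{ab}f$ vanishes at every point of $J$ whose window contains $a$ or $b$. No window contains both, so thickness supplies at least $\delta$ such points.

Order the links outside $B$ along the complement of $B$. Apply $(*)$ to the far pairs $a<b$ among them, in order of decreasing $b-a$. The pairs $(a-1,b)$ and $(a,b+1)$ are again far, and each either involves a link of $B$ or has already been treated. This proves (1).

For (2), subtract a trivial deformation so that $\Phi_{ab}f=0$ for all far pairs. As before, $A$ drops out of (2), which now holds for all $b$.

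Given two distinct links, the starting positions of the windows containing them form two distinct intervals of length $r-1$. If these intervals are disjoint, they account for at least $2\mu\ge\delta$ windows. Otherwise their union contains $r$ consecutive positions, and (3) again gives at least $\delta$ windows. We may therefore apply $(*)$ to the pairs $(a,a+t)$ for $t=r,r-1,\dots,1$. Hence $\Phi_{ab}f=0$ for all $a\ne b$.

For $\mathbf x\in X$, any $n-1$ of the $\ell_b$ span $\mathbf x^\perp$. So $f(\mathbf x)$ vanishes as a bilinear form on $\mathbf x^\perp$, which means that $f(\mathbf x)\in\mathbf x\cdot\mathbb R^n$. Lemma 2 finishes the proof. □

We now come to the deletion step. Put $z(J)=\dim Z(J)/Z_0$.

**Lemma 6.** *Let $J\subseteq D_m$ be thick, and suppose that the windows of $C\subseteq J$ cover an arc. Then*
$$z(J\setminus C)\ge(1+d^{-2})\,z(J).$$

*Proof.* Write $(\mathbf x_j,\Omega_j)$ for the observations in $C$. For a space $Z$ of deformations and a tuple $\mathbf y=(\mathbf y_j)_{j\in C}$ of points of $V$, let $\rho(Z,\mathbf y)$ be the codimension in $Z$ of the deformations weakly compatible with every $(\mathbf y_j,\Omega_j)$.

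By Lemma 5, the $d^2$ constant tuples $(\mathbf x,\dots,\mathbf x)$ with $\mathbf x\in X$ together cut $Z(J)$ down to $Z_0$. So one of them, say $\mathbf y$, has $\rho(Z(J),\mathbf y)\ge z(J)/d^2$. The space $Z'=Z(J\setminus C)$ contains $Z(J)$, and hence
$$\rho(Z',\mathbf y)\ge z(J)/d^2.$$

We claim that $\rho(Z',(\mathbf x_j))\ge\rho(Z',\mathbf y)$. For either tuple, the far equations in (2) form a linear system in the unknowns $f\in Z'$ and $(A_j)\in\mathcal V^C$. The number $\rho$ is the rank of this system minus the rank of its restriction to $f=0$.

The first rank is largest at $(\mathbf x_j)$, because the coefficients of these points are algebraically independent over a field of definition of $P$ and $Z'$. The second rank is a sum of terms that each depend on only one point of the tuple. Each point is individually generic in both tuples, so the second rank is the same for both. This proves the claim.

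Finally, $\rho(Z',(\mathbf x_j))=z(J\setminus C)-z(J)$ by definition. □

It remains to treat standard deformations. This is a question about completing a single subspace, and we use the sparse normal vectors familiar from [PBN16] and [Tsa20].

**Lemma 7.** *Suppose that $cm\ge dn$, or that $d\ge3$ and $m\ge M$. Then every standard deformation compatible with $D_m$ is trivial.*

*Proof.* We may assume $f(\mathbf x)=\mathbf x\cdot g(\mathbf x)$. Let $\mathbf h_a$ be a nonzero vector supported on $\{a,\dots,a+d\}$ and orthogonal to $V$, with entries given by signed maximal minors of a basis of $V$.

Any $n-d$ of the $\mathbf h_a$ form a basis of $V^\perp$. It suffices to check this for the complex basis matrix $(\zeta^{a\alpha})_{0\le\alpha<d}$, where $\zeta$ is a primitive $n$th root of unity. Viewed as a polynomial modulo $t^n-1$, the vector $\mathbf h_a$ is then a nonzero multiple of $t^a\prod_{\alpha<d}(t-\zeta^\alpha)$. A relation among $n-d$ of them gives a polynomial with at most $n-d$ terms that vanishes at $\zeta^d,\dots,\zeta^{n-1}$. By the Vandermonde determinant, this polynomial is zero.

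Consequently the relations among the $\mathbf h_a$ can be written as $\sum_a\kappa_a\mathbf h_a^T=0$, with vectors $\kappa_a\in\mathbb R^d$ of which any $d$ are independent. The functionals $w_a=\mathbf h_a^Tg\in V^*$ satisfy
$$\sum_a\kappa_a\otimes w_a=0,\qquad w_a(\mathbf x_j)=0\ \text{ whenever }\{a,\dots,a+d\}\subseteq\Omega_j.\tag{6}$$
For the second equation, note that $Y\mapsto\Pi Y\mathbf h_a$ kills $\mathcal V+W(\mathbf x_j,\Omega_j)$ and sends $f(\mathbf x_j)$ to $w_a(\mathbf x_j)\mathbf x_j$. We must show that (6) forces every $w_a$ to vanish, for then $g(V)\subseteq V$.

Let $t_a$ be the number of windows containing $\{a,\dots,a+d\}$. By (3), it is $\lfloor cm/n\rfloor$ or $\lceil cm/n\rceil$, and $\sum_at_a=cm$. If $cm\ge dn$, every $t_a$ is at least $d$, and we are done. This includes all cases with $c,d\ge3$, since then $c\delta/r\ge d$.

We are left with $d\ge3$, $c\le2$ and $dn-d^2\le cm<dn$. The numbers $\epsilon_a=d-t_a$ lie between $0$ and $d$ and sum to at most $d^2$. It is enough to find one choice of points for which (6) has only the zero solution.

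Choose generic subspaces $U_a\subseteq V^*$ of dimension $\epsilon_a$. The spaces $\kappa_a\otimes U_a$ are independent. To see this by specialization, list each index $a$ consecutively $\epsilon_a$ times, and assign the $d$ vectors of a basis of $V^*$ cyclically to the list. Each basis vector is then paired with at most $d$ of the $\kappa_a$, all distinct.

We will choose the points so that, for every $a$, the $t_a$ points in (6) form a basis of the common kernel of $U_a$. Then $w_a\in U_a$, and independence gives $w_a=0$. For $c=1$ this choice is immediate, since each point concerns a single $a$.

For $c=2$, we have $2m/n\ge d(d+1)/(d+2)>d-1$. Thus $\epsilon_a\le1$, and the number $s_a$ of windows starting at $a$ is at least one. Also $t_a=s_{a-1}+s_a$. Choose the points whose windows start at $a$ generically in the common kernel $F_a$ of $U_a$ and $U_{a+1}$.

Both $F_{a-1}$ and $F_a$ have dimension at least $t_a-1\ge\max\{s_{a-1},s_a\}$. Since $d\ge3$, the spaces $U_{a-1},U_a,U_{a+1}$ are independent. So $F_{a-1}+F_a$ is the common kernel of $U_a$, which has dimension $t_a$. The points chosen in $F_{a-1}$ and $F_a$ therefore form a basis of it. □

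*Proof of Proposition 4.* The lower bound is Proposition 2. For the upper bound, let
$$m=\max\{\lceil dn/c\rceil,\lceil\delta n/r\rceil\}\le M+d^2.$$
Since $r\ge3$, an arc has a cover $C$ by at most $18k$ windows. Add to $D_m$ the observations $(\mathbf x,\Omega)$ with $\mathbf x\in X$ and $\Omega\in C$. This uses at most $M+19kd^2$ points on $V$.

A compatible deformation is standard by the two parts of Lemma 5, and so trivial by Lemma 7. Doing the same on every subspace determines $\mathcal V$, by Lemma 1 and Proposition 1. □

*Proof of Theorem 1.* Take $m=M$ and put $\sigma=\lceil d^2/16\rceil$. We first check that
$$\mu-2\sigma\ge\delta/2.\tag{7}$$
For $d\ge6$, (4) gives $\mu-2\sigma-\delta/2\ge d^2/8-d/4-5/2\ge0$. For $d=4$ and $d=5$, it gives $\mu\ge8$ and $\mu\ge12$, which suffice. For $d=3$ we need $\mu\ge5$. This follows from (4) when $r\ge6$. When $r\in\{4,5\}$, it follows from $(r-1)M/n\ge6(1-3/n)\ge5$.

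Choose $t=\lfloor n/(14kr)\rfloor\ge64\log_2n$ disjoint intervals of $14kr$ coordinates, each with an arc at its center. In each interval, repeat the following $\sigma$ times: from the remaining observations, delete a minimal set whose windows cover the arc.

A minimal cover stays inside its interval. It contains each link at most twice, since among three windows sharing a link, one lies in the union of the other two. By (7), the remaining dataset is therefore always thick. In particular, the next cover always exists, and Lemma 6 applies to every deletion.

Let $J$ be the final dataset. The space of all deformations has dimension $\delta\binom{n+1}2<n^4$, so
$$n^4>z(J)\ge(1+d^{-2})^{\sigma t}z(D_M)\ge2^{t/16}z(D_M)\ge n^4z(D_M).$$
Hence $z(D_M)=0$. Every deformation compatible with $D_M$ thus lies in $Z_0$. It is standard by Lemma 5, and trivial by Lemma 7. By Lemma 1 and Proposition 1, taking $D_M$ on every subspace determines $\mathcal V$. Proposition 2 shows that no smaller dataset does. □

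## References

[Gad22] Christopher Gadzinski. The Veronese hitting subspace method for subspace clustering with missing data. Preprint, August 2022.

[LNPR23] Alan Lew, Eran Nevo, Yuval Peled, and Orit E. Raz. Sharp threshold for rigidity of random graphs. *Bulletin of the London Mathematical Society*, 55(1), 2023.

[OPAB+21] Greg Ongie, Daniel Pimentel-Alarcón, Laura Balzano, Rebecca Willett, and Robert D. Nowak. Tensor methods for nonlinear matrix completion. *SIAM Journal on Mathematics of Data Science*, 3(1):253–279, 2021.

[OWNB17] Greg Ongie, Rebecca Willett, Robert D. Nowak, and Laura Balzano. Algebraic variety models for high-rank matrix completion. In *International Conference on Machine Learning*, pages 2691–2700, 2017.

[PBN16] Daniel L. Pimentel-Alarcón, Nigel Boston, and Robert D. Nowak. A characterization of deterministic sampling patterns for low-rank matrix completion. *IEEE Journal of Selected Topics in Signal Processing*, 10(4), 2016. arXiv:1503.02596.

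[PN16] Daniel L. Pimentel-Alarcón and Robert D. Nowak. The information-theoretic requirements of subspace clustering with missing data. In *International Conference on Machine Learning*, 2016.

[Tsa20] Manolis C. Tsakiris. Results on the algebraic matroid of the determinantal variety. arXiv:2002.05082, 2020.

[Wol82] Laurence A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 2(4):385–393, 1982.
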